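# Counting Proofs of the Comb and Path Inequalities for the 2-Dimensional Cell Suppression Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischetti and Salazar modelled cell suppression in two-dimensional tables by capacity constraints, and strengthened the model with comb and path inequalities obtained from two Chvátal-Gomory derivations. We replace both derivations by one count of edge ends. The count proves the comb inequalities for every bridgeless edge set, and hence for every inclusion-minimal feasible suppression pattern. It proves the path inequalities for the same sets whenever the underlying cover inequality holds. We also give a short proof that the capacity model is exact, provided that no protection level exceeds the corresponding known bound on its cell. This proof uses neither an incremental network nor the max-flow min-cut theorem.

**Keywords:** Statistical Disclosure Control, Cell Suppression, Bridgeless Subgraphs, Valid Inequalities.

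## 1 Introduction

An office that publishes a table must withhold any entry that would expose an individual respondent. If the totals are published too, further entries have to be withheld, since otherwise the sensitive ones can be recovered by subtraction.

Suppose that the bold entry of Figure 1(a) is sensitive. A reader of Figure 1(b) knows only that the missing values are $3+t,\ 6-t$ in the first row and $8-t,\ 2+t$ in the second. Nonnegativity gives $-2\le t\le 6$, so the sensitive value may lie anywhere in $[1,9]$.

| (a) | A | B | C | Total |
|---|---|---|---|---|
| Retail | **3** | 6 | 9 | 18 |
| Craft | 8 | 2 | 5 | 15 |
| Total | 11 | 8 | 14 | 33 |

| (b) | A | B | C | Total |
|---|---|---|---|---|
| Retail | * | * | 9 | 18 |
| Craft | * | * | 5 | 15 |
| Total | 11 | 8 | 14 | 33 |

Figure 1: Firms by sector and district, (a) as collected and (b) as published.

In general, each cell $e$, totals included, has a value $a_e$ and a weight $w_e\ge0$. An attacker knows in advance that the value lies in $[a_e-lb_e,\ a_e+ub_e]$, where $lb_e,ub_e\in[0,+\infty]$. Each cell $f$ in a set $PS$ of sensitive cells has finite protection levels $LPL_f,UPL_f\ge0$, not both zero. A set $F\supseteq PS$ of suppressed cells is *feasible* if, for every $f\in PS$, the attacker can exclude no value in $[a_f-LPL_f,\ a_f+UPL_f]$. The *Cell Suppression Problem* (CSP) asks for a feasible set of least weight.

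Network methods for CSP appear in Cox [4] and in Kelly, Golden and Assad [10]. The connection with bridgeless graphs is found in Gusfield [8], Carvalho, Dellaert and Osório [3], and Kao [9]. Fischetti and Salazar [6] introduced the model and the inequalities studied here, and later treated general linear constraints [7]. Their comb inequalities are close relatives of the $F$-partition inequalities for 2-edge-connected subgraphs; see Mahjoub [11] and Mahjoub and Pesneau [12]. Bruckamp, Chimani and Juhnke [2] study the related polytope of 2-edge-connected subgraphs that need not be spanning.

We take the validity of the comb inequalities [6, Theorem 3.1] as the main theorem of [6]. The simplest earlier proof we know is the original one. It adds three families of inequalities with multiplier $1/2$ and rounds the result, and a second combination is needed for the path inequalities [6, Theorem 3.2]. We show that both theorems say that one evident injection is not onto. For combs the reason is parity, and for paths it is an unused edge end. Counting ends and invoking parity is a classical idea, familiar from the blossom inequalities of Edmonds [5], and the motivating examples in [6] also rest on parity.

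Section 2 proves the exactness of the model. Section 3 proves the comb and path theorems at full strength, using from Section 2 only the definitions and identity (1). Section 4 compares our proofs with the original ones. No cited result is used in any proof.

## 2 The integer linear programming model

We use the standard network $D=(V,A)$ of a table [4, 10]. It has a node $r_i$ for each row and a node $c_j$ for each column, with index 0 reserved for totals. Cells are identified with arcs. An internal cell is $(r_i,c_j)$, a row total is $(c_0,r_i)$, a column total is $(c_j,r_0)$, and the grand total is $(r_0,c_0)$.

Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S\subseteq V$, and write $y(Q):=\sum_{e\in Q}y_e$. The *excess* of $y\in\mathbb R^A$ at a node $v$ is $b_v:=y(\delta^-(v))-y(\delta^+(v))$. A table has correct totals exactly when all its excesses vanish. Since arcs inside $S$ cancel,

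$$\sum_{v\in S}b_v=y(\delta^-(S))-y(\delta^+(S)).\tag{1}$$

Call $y$ an *$F$-deviation* if its excesses vanish, $-lb\le y\le ub$, and $y_e=0$ for all $e\notin F$. When $F$ is suppressed, the tables that the attacker cannot exclude are precisely the tables $a+y$ with $y$ an $F$-deviation. The deviations form a convex set containing 0. Hence $F\supseteq PS$ is feasible if and only if each $f\in PS$ has an $F$-deviation with $y_f=UPL_f$ and one with $y_f=-LPL_f$.

The model of [6] minimizes $\sum_e w_ex_e$ over the vectors $x\in\{0,1\}^A$ that equal 1 on $PS$ and satisfy

$$\sum_{e\in\delta^+(S)}\min\{ub_e,UPL_f\}\,x_e+\sum_{e\in\delta^-(S)\setminus\{f\}}\min\{lb_e,UPL_f\}\,x_e\ \ge\ UPL_f,\tag{2}$$

$$\sum_{e\in\delta^+(S)}\min\{lb_e,LPL_f\}\,x_e+\sum_{e\in\delta^-(S)\setminus\{f\}}\min\{ub_e,LPL_f\}\,x_e\ \ge\ LPL_f\tag{3}$$

for every $f\in PS$ and every $S\subseteq V$ that $f$ enters. These are the capacity constraints in their strengthened form. The version with uncapped coefficients has the same 0-1 solutions (reading $\infty\cdot0=0$), because a sum of nonnegative terms reaches a level $U$ if and only if it does so after each term is capped at $U$.

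The hypothesis of the next theorem is implicit in [6]. If it fails, there is no feasible set.

**Theorem 2.1** *Assume that $UPL_f\le ub_f$ and $LPL_f\le lb_f$ for all $f\in PS$. A set $F\supseteq PS$ is feasible if and only if its incidence vector $x$ satisfies (2) and (3).*

**Proof.** Fix $f\in PS$ and put $U:=UPL_f$. We show that an $F$-deviation with $y_f=U$ exists if and only if the constraints (2) for $f$ hold. The corresponding statement for (3) follows on replacing $y$ by $-y$, which exchanges $lb$ and $ub$.

If such a deviation exists and $f$ enters $S$, then (1) gives $U=y(\delta^+(S))-y(\delta^-(S)\setminus\{f\})$. Bounding each term gives the uncapped form of (2), and hence (2).

Conversely, assume (2), and put $u_e:=\min\{ub_e,U\}x_e$ and $l_e:=\min\{lb_e,U\}x_e$. Choose $y$ to minimize $\sum_v b_v^2$ over the nonempty compact box

$$y_f=U,\qquad -l_e\le y_e\le u_e\quad(e\ne f),$$

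and let $S:=\{v:b_v>0\}$.

Moving a small excess $\varepsilon>0$ from $v\in S$ to $v'\notin S$ changes the objective by $2\varepsilon^2-2\varepsilon(b_v-b_{v'})<0$. Raising $y$ on an arc leaving $S$ is such a move, and so is lowering $y$ on an arc entering $S$. By minimality, $y_e=u_e$ on $\delta^+(S)\setminus\{f\}$ and $y_e=-l_e$ on $\delta^-(S)\setminus\{f\}$.

The right-hand side of (1) is therefore at most 0. This is (2) if $f$ enters $S$, and it holds term by term otherwise. Thus $S$ is empty. No excess is positive and the excesses sum to 0, so they all vanish, and $y$ is the required deviation. □

This argument adapts a standard proof of Hoffman's circulation theorem, which minimizes the sum of absolute excesses and then takes a reachable set in an auxiliary digraph; see Schrijver [13, Chapter 11]. Squaring the excesses makes the reachability step unnecessary. The idea of balancing excesses across single arcs comes from the flow algorithms of Awerbuch and Leighton [1] and Tarjan et al. [14].

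## 3 Additional inequalities

Let $G=(V,E)$ be any finite loopless graph. For CSP, it is $D$ with the directions ignored. We write $\delta(S)$ for the set of edges with exactly one endpoint in $S$, and $E(S)$ for the set of edges with both endpoints in $S$. An *end* is a pair $(e,v)$ in which $v$ is an endpoint of the edge $e$.

### 3.1 Bridge inequalities

A set $F\subseteq E$ is *bridgeless* if no cut $\delta(S)$ contains exactly one edge of $F$. Equivalently, its incidence vector satisfies the *bridge inequalities* $x(\delta(S))\ge2x_e$ for all $S\subseteq V$ and $e\in\delta(S)$. The following fact is known [3, 8, 9], and we include the argument of [6] for completeness.

**Lemma 3.1** *Every inclusion-minimal feasible set $F$ of CSP is bridgeless.*

**Proof.** If $F\cap\delta(S)=\{e\}$, then (1) gives $y_e=0$ for every $F$-deviation $y$. So $e$ is not sensitive, and $F\setminus\{e\}$ has the same deviations as $F$. It is therefore feasible, contrary to minimality. □

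As in [6], *valid for CSP* means satisfied by all inclusion-minimal feasible sets. Since weights are nonnegative, this restriction does not change the optimal value.

### 3.2 Comb inequalities

Consider a triangle whose nodes are joined to a fourth node by three spokes. Giving each spoke the value 1 and each side the value $1/2$ satisfies all bridge inequalities. A bridgeless set containing the spokes, however, needs six ends at the nodes of the triangle, and the spokes supply only three. It must therefore contain two sides, whereas the fractional point gives the sides a total of $3/2$. The same count proves the general theorem.

**Theorem 3.1** (Fischetti and Salazar [6]) *Let $H$ be the union of pairwise disjoint node sets $S_1,\dots,S_h$. Choose edges $e_i\in\delta(S_i)$, not necessarily distinct, and a set $T\subseteq\delta(H)$ of odd size. The incidence vector $x$ of every bridgeless set $F$ satisfies*

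$$x\Big(E(H)\setminus\bigcup_{i=1}^hE(S_i)\Big)+x(\delta(H)\setminus T)\ \ge\ \sum_{i=1}^hx_{e_i}-\frac{|T|-1}{2}.\tag{4}$$

*In particular, by Lemma 3.1, inequality (4) is valid for CSP.*

**Proof.** The left-hand side is the number $L$ of edges of $F\setminus T$ that lie in some $\delta(S_i)$. Let $m$ be the number of indices $i$ with $e_i\in F$. For each such $i$, the cut $\delta(S_i)$ contains at least two edges of $F$; choose two and mark their ends in $S_i$. As the $S_i$ are disjoint, this marks $2m$ different ends.

Each marked end belongs either to one of the $L$ edges, which have two ends each, or to an edge of $T$, which has only one end in $H$. Hence

$$2m\le 2L+|T|.\tag{5}$$

Since $|T|$ is odd, equality is impossible. So $2m\le 2L+|T|-1$, which is (4). □

Taking the $S_i$ to be single nodes gives the matching inequalities of [6].

**Corollary 3.1** *Given $H\subseteq V$, an edge $e_v\in\delta(v)$ for each $v\in H$, and a set $T\subseteq\delta(H)$ of odd size, the incidence vector of every bridgeless set satisfies*

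$$x(E(H))+x(\delta(H)\setminus T)\ \ge\ \sum_{v\in H}x_{e_v}-\frac{|T|-1}{2}.$$

The restriction to inclusion-minimal CSP solutions cannot be dropped. Suppressing the further cell $e=(r_1,c_3)$ in Figure 1(b) preserves feasibility, but (4) with $h=1$, $S_1=\{c_3\}$, $e_1=e$ and $T=\{e\}$ would then read $0\ge1$.

### 3.3 Path inequalities

The count leading to (5) did not use the parity of $T$. When $|T|$ is even, it still rules out equality as soon as one available end is left unmarked.

**Theorem 3.2** *Let $S_i$, $e_i$ and $H$ be as in Theorem 3.1, and let $T\subseteq\delta(H)$ have even size. If the incidence vector $x$ of a bridgeless set $F$ satisfies the cover inequality $x(\delta(H)\setminus T)\ge1$, then*

$$x\Big(E(H)\setminus\bigcup_{i=1}^hE(S_i)\Big)+x(\delta(H)\setminus T)\ \ge\ \sum_{i=1}^hx_{e_i}-\frac{|T|}{2}+1.\tag{6}$$

*In particular, (6) is valid for CSP whenever the cover inequality is.*

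**Proof.** Mark ends as before. One of the $L$ edges now has an end outside $H$, and this end is unmarked, so (5) is strict. Both its sides are even, whence $2m\le2L+|T|-2$. □

With single nodes as the $S_i$, this gives the path theorem [6, Theorem 3.2].

Suitable cover inequalities can be read from the model. Suppose that $f\in PS$ enters $S$, and that some $g\in\delta(S)\setminus\{f\}$ has a coefficient in (2) or (3) smaller than the right-hand side. Then every feasible set contains an edge of $\delta(S)\setminus\{f,g\}$. Theorem 3.2 thus applies with $T=\{f,g\}$ and with either $H=S$ or $H=V\setminus S$.

## 4 Conclusions

The comb and path theorems both follow from the count (5). Their original proofs are already brief, and our argument is a combinatorial form of the same double counting, so the gain lies in what must be checked rather than in printed length. To verify the original comb derivation, one adds bridge, upper-bound and nonnegativity constraints, collects coefficients on four kinds of edges, and rounds. One then repeats the work with a different combination for paths. Here there are no multipliers to choose and no coefficients to collect, and the path theorem needs only one further observation.

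For the model, the original argument passes from tables to an incremental network, converts a circulation problem into a maximum-flow problem, and applies the max-flow min-cut theorem. The proof of Theorem 2.1 replaces these three steps by one minimization over a box. The separation algorithms and computational results of [6] lie outside the scope of this paper.
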